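# Matching Arbitrary Summaries in Bias and Variance by Flow Sampling, Under Slight Label Noise

Claude

*Autonomous unpublished manuscript*

Abstract— **A sample of flow records can answer questions about traffic classes that are defined after the original data are gone. The optimality theorems for flow sampling compare one sampling scheme with another, and they concern sums. They leave open whether the same storage, spent on a sketch or some other encoding, would estimate some statistic better.**

**This paper compares sampling with all summaries, for all statistics. There are $n$ flows of known sizes, each with an $\ell$-bit key, and a classification chosen later gives each flow an $r$-bit label. For every $B$-bit summary and $0<\eta<1/2$, we construct one sampling scheme of expected size at most $B/(\ell-O(r\log(1/\eta)+\log\ell))$, provided the denominator is positive. Every estimator based on the summary converts into an estimator based on the sample with exactly the same mean and no larger variance. In this comparison the summary is run on a random instance whose label bits are flipped independently with probability at most $\eta$. The condition on the key length involves neither $n$ nor $B$.**

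**We remove the noise in two cases. For statistics and estimators with values in $[0,1]$, the mean squared error is matched to within $\varepsilon$ once $\ell$ exceeds a constant multiple of $r\log(2rB/\varepsilon)$. For the usage of a traffic class and $\ell\ge7$, priority sampling of $\lceil B/(\ell-\log_2\ell-4)\rceil+1$ records has worst-case variance no larger than that of any unbiased $B$-bit summary.**

## I. Introduction

### A. Background

A measurement system cannot keep every flow record that it sees. It may filter the records, aggregate them, sample them, or fold them into a sketch. The choice is made before the questions are known. An analyst later divides the keys into classes and asks, for example, for the bytes in a class, its median flow size, or the correlation between the classes of related flows.

Duffield, Lund and Thorup [7] argued that sampling suits such exploratory use. They gave a scheme, now called priority sampling, that keeps exactly $m$ records and yields unbiased, uncorrelated estimates of their sizes. Szegedy [19] proved that with one extra record its total variance is at most that of any unbiased scheme keeping $m$ records on average. VarOpt [5] removes the extra record.

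### B. Motivation

These results identify the best way to sample for sums. They do not say whether one should sample at all. The constrained resource is bits, and a summary may make each of its bits depend on every flow.

Such summaries can do things that small samples cannot. We shall see a task that a summary of constant size performs, but that needs $\Omega(\sqrt n)$ sampled records. So when keys are short, a small sample cannot in general reproduce what a summary tells the analyst.

The criteria in [7], however, are bias and variance. We therefore ask whether a single sample, occupying about the same storage as a given summary, can match it in these two respects for every statistic at once.

### C. Contribution and Outline

We show that it can, subject to slight noise in the labels and with the sample size measured in expectation. Section II states this as Theorem 1. For fixed label length and noise level, the sample occupies $(1+o(1))B$ bits on average as the key length grows, uniformly in $n$ and $B$.

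Section III gives the construction. Its starting point is Theorem 2 of [7], by which the sparse weights of priority sampling reproduce the low-order multilinear moments of a fixed vector. We construct weights that reproduce *all* multilinear moments of a noisy copy of an arbitrary random sign vector. They do not increase the second moment of any multilinear polynomial. They are sparse whenever the square root of the underlying distribution has small total influence.

Section IV removes the noise in two cases: bounded statistics with keys of length at least logarithmic in $B$, and unbiased usage estimates. The second case extends the near-optimality of priority sampling from sampling schemes to arbitrary summaries. Section V treats hard limits, very short keys, and the task just mentioned. Section VI reviews related work and Section VII concludes. Most proofs are deferred to Section VIII.

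## II. Summaries & Samples

### A. The Model

There are $n$ flows, with fixed sizes $x_i>0$ known to everyone. Flow $i$ has key $(i,a_i)$, where $a_i\in\mathcal K=\{0,1\}^\ell$. Write $K=2^\ell$. A summary designed for a common universe of $U$ keys can be restricted to inputs of this form, with $\ell=\lfloor\log_2(U/n)\rfloor$.

A *classification* is any map $Q:[n]\times\mathcal K\to\{\pm1\}^r$, so there are up to $2^r$ classes. An *instance* is a pair $(a,Q)$. Its *labeling* is $z=(Q(i,a_i))_{i\le n}$. A *statistic* is any real function $\phi(z)$. It may depend on the sizes and on anything else that the analyst knows in advance.

A *$B$-bit summary* is any function $M=M(a,R)\in\{0,1\}^B$. Here $R$ is randomness that is shared with the analyst and independent of the instance. An *estimator* is a real function $T(M,R,Q)$ with finite variance on each instance. Computation is unrestricted.

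A *sampling scheme* draws a set $S\subseteq[n]$ and auxiliary values $W$, independently of the instance. A *sample estimator* is a function of $S$, $W$ and the labels $(z_i)_{i\in S}$. When $(S,W)$ is drawn from the shared randomness, storing the sample takes $\ell|S|$ bits.

### B. Comparison at Equal Storage

For an integer $s\ge1$ put
$$\ell_s=\ell-2s-3\log_2\ell-9. \tag{1}$$

**Theorem 1:** Let $t$ be an odd positive integer with $\ell_{rt}>0$. There is a number $\eta\le e^{-t/32}$, and for each labeling $z$ a random instance $\mathcal I_z$, with the following properties.

(i) The labeling $\tilde z$ of $\mathcal I_z$ is obtained by flipping each bit of $z$ independently with probability $\eta$.

(ii) For every $B$-bit summary there is a sampling scheme with
$$\mathsf E|S|\le B/\ell_{rt}, \tag{2}$$
and a linear map $T\mapsto T^*$ from estimators to sample estimators, such that for every $T$ and $z$,
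$$\mathsf E\,T^*(z)=\mathsf E\,T(\mathcal I_z),\qquad \mathsf{Var}\,T^*(z)\le\mathsf{Var}\,T(\mathcal I_z). \tag{3}$$

Remarks:

- The scheme depends on the summary but not on the statistic. Since $T\mapsto T^*$ is linear, (3) also orders the covariance matrices of any finite family of estimators.
- The sample reads the labels $z$, while the summary is run with labels $\tilde z$. Suppose that $T$ is unbiased for $\phi$, with variance at most $v(w)$ on instances with labeling $w$. Then $T^*(z)$ is unbiased for $\mathsf E\phi(\tilde z)$, with variance at most $\mathsf E v(\tilde z)+\mathsf{Var}\,\phi(\tilde z)$.
- The leading constant in (2) is optimal as $\eta\to0$. Take $r=1$, store the first $\lfloor B/\ell\rfloor$ keys, and let $T$ be the label of a stored flow $i$. For uniformly random $z$, (3) and Cauchy–Schwarz give $1-2\eta=\mathsf E[T^*z_i\mathbf 1_{i\in S}]\le\mathsf P[i\in S]^{1/2}$. Hence $\mathsf E|S|\ge(1-2\eta)^2\lfloor B/\ell\rfloor$.

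## III. Sparse Weights & Unbiased Estimation

Products of vectors are taken coordinatewise. Norms are $L^2$ norms, with counting measure on finite sets.

### A. A Single Coordinate

Let $Z=e^G$, where $G$ is normal with mean $-1/4$ and variance $1/2$. Then $\mathsf EZ=1$ and $\mathsf EZ^2=e^{1/2}$. For $\beta\in[-1,1]$, let $\Lambda_\beta$ be the law of
$$\psi=\begin{cases}2Z/\beta&\text{with probability }\beta^2/8,\\ 0&\text{otherwise.}\end{cases}$$
This is a Horvitz–Thompson weight [12] multiplied by a random factor. The factor keeps the weight from disclosing too much about $\beta$.

Let $\lambda_\beta$ be the density of $\Lambda_\beta$ with respect to Lebesgue measure plus a unit atom at $0$. Let $b_\beta=(\frac{1+\beta}2,\frac{1-\beta}2)$ be the law of a sign with mean $\beta$.

**Lemma 1:** $\Lambda_\beta$ has mean $\beta/4$ and second moment at most $1$, and $\Lambda_0$ is concentrated at $0$. For all $\beta,\beta'$,
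$$\big\|\sqrt{\lambda_\beta}-\sqrt{\lambda_{\beta'}}\big\|\le\big\|\sqrt{b_\beta}-\sqrt{b_{\beta'}}\big\|. \tag{4}$$

### B. Many Dependent Coordinates

Let $u\in\{\pm1\}^d$ have mass function $f$. For $J\subseteq[d]$, let $E_J$ denote uniform averaging over the coordinates in $J$. The *influence* of $J$ is
$$I_J(f)=\big\|\sqrt f-E_J\sqrt f\big\|^2 .$$
For a law $\nu$ on $N$ points, let $\Delta(\nu)=1-N^{-1}(\sum\sqrt\nu)^2$. This is the squared distance from $\sqrt\nu$ to the constant functions, so
$$I_J(f)=\mathsf E\,\Delta\big(\text{law of }u_J\text{ given }u_{[d]\setminus J}\big). \tag{5}$$

**Theorem 2:** Let $u\in\{\pm1\}^d$ have any law $f$. Let $e$ be an independent vector of independent signs of mean $1/4$. There is a random vector $\psi\in\mathbb R^d$ such that:

(i) for every multilinear polynomial $P$,
$$\mathsf EP(\psi)=\mathsf EP(ue),\qquad \mathsf E[P(\psi)^2]\le\mathsf E[P(ue)^2];$$

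(ii) for every $J\subseteq[d]$, $\ \mathsf P[\psi_J\ne0]\le I_J(f)$.

The construction visits the coordinates in turn. It replaces $u_j$ by a draw from $\Lambda_\beta$, where $\beta$ is the conditional mean of $u_j$ given the weights already drawn and the signs not yet visited.

The difficulty is that each new weight carries information about the remaining signs. This biases them, which could produce further nonzero weights in a cascade. Inequality (4) prevents the cascade. In Hellinger distance, a weight reveals no more than the sign that it replaces.

### C. From Storage to Influence

A short summary can give every key bit a large influence, as the parity of all the bits does. Randomly hashing the keys removes this effect. Call $h:\mathcal K\to\{\pm1\}^s$ *balanced* if all its fibers have the same size.

**Theorem 3:** Suppose $\ell_s>0$. Let $a$ be uniform on $\mathcal K^n$ and let $M$ be a $B$-bit summary. Let $h_1,\dots,h_n$ be uniformly random balanced maps to $\{\pm1\}^s$, independent of each other and of $(a,R)$. Put $u_i=h_i(a_i)$, and let $f$ be the law of $u$ given $(M,R,h)$. Write $I_i$ for the influence of the $s$ coordinates of $u_i$. Then
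$$\mathsf E\sum_{i=1}^nI_i(f)\le B/\ell_s .$$

### D. The Sampling Scheme

PROOF OF THEOREM 1: Take $a,h,u,f$ as in Theorem 3, with $s=rt$. Split each $h_i$ into $r$ blocks $h_{ij}$ of $t$ bits. For $y\in\{\pm1\}^{nrt}$, define a classification by
$$Q_{h,y}(i,\alpha)_j=\operatorname{Maj}\big(y_{ij}\,h_{ij}(\alpha)\big).$$
For $w\in\mathbb R^{nrt}$, let $zw$ be the vector whose block $(i,j)$ is $z_{ij}w_{ij}$. With $e$ as in Theorem 2, set
$$\mathcal I_z=(a,\;Q_{h,\,zue}).$$
Bit $(i,j)$ of its labeling is $z_{ij}\operatorname{Maj}(e_{ij})$. These majorities are independent. By Hoeffding's inequality, each equals $-1$ with the same probability $\eta\le e^{-t/32}$. This proves (i).

The sampling scheme draws its own copies of $a,R,h$, unrelated to the actual keys, and computes $M$ and $f$ from them. It then draws $\psi$ by applying Theorem 2 to $f$, and sets
$$S=\{i:\psi_i\neq0\},\qquad W=(M,R,h,\psi).$$
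Theorems 2(ii) and 3 give (2).

Let $P$ be the multilinear extension of $y\mapsto T(M,R,Q_{h,y})$, and define
$$T^*(z)=P(z\psi).$$
This is linear in $T$, and it uses only the labels of flows in $S$. Moreover $T(\mathcal I_z)=P(zue)$. Condition on $(M,R,h)$, apply Theorem 2(i) to $w\mapsto P(zw)$, and average. The means agree and the second moment does not increase, which gives (3). ∎

## IV. Estimation Without Noise

### A. Bounded Statistics

To make it unlikely that any label is flipped, one would need $\eta\ll1/n$. Much less suffices, because the summary can hardly detect noise of rate well below $1/(rB)$.

**Theorem 4:** Let $B\ge1$ and $0<\varepsilon<1$. Let $t\ge32\ln(8rB/\varepsilon^2)$ be odd, and suppose $\ell_{rt}\ge1$. The scheme of Theorem 1 has the following property. For every statistic $\phi$ and estimator $T$ with values in $[0,1]$, and every $z$,
$$\mathsf E\big(T^*(z)-\phi(z)\big)^2\le\varepsilon+\max_{(a,Q)\text{ with labeling }z}\mathsf E\big(T-\phi(z)\big)^2 .$$

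For fixed $r$ and $\varepsilon$, the expected sample size is at most $(1+o(1))B/\ell$ whenever $\ell/\log(2B)\to\infty$. The number of flows plays no role.

### B. Usage Estimates and Priority Sampling

Let $r=1$ and $X=\sum_ix_i$. The *usage* of a class is $X(z)=\sum_{i:z_i=1}x_i$. Define
$$V_m=\min\Big\{\sum_ix_i^2(1/p_i-1):\ 0<p_i\le1,\ \sum_ip_i\le m\Big\}.$$
This is the total variance of threshold sampling with an expected budget of $m$ records.

We use two published facts about the estimates $\hat x_i$ from a priority sample of $k+1\ge2$ records. They are unbiased and uncorrelated [7, Theorems 1 and 4], and $\sum_i\mathsf{Var}\,\hat x_i\le V_k$ [19]. If $k+1\ge n$, all records are kept.

**Theorem 5:** Let $\ell\ge7$, $B\ge1$ and $m=B/(\ell-\log_2\ell-4)$.

(i) If an estimator based on a $B$-bit summary is unbiased for the usage on every instance, then its variance is at least $V_m/4$ on some instance.

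(ii) With a priority sample of $\lceil m\rceil+1$ records, the estimator $\frac12(X+\sum_iz_i\hat x_i)$ is unbiased for the usage and has variance at most $V_m/4$ on every instance.

The comparison holds separately for each vector of flow sizes, and the sample obeys a hard limit.

## V. Variants and Limitations

### A. Hard Limits on the Sample

The bound (2) holds in expectation. This cannot be avoided if means are to be preserved exactly. Let $r=1$, and let $\xi_{i,\alpha}$ be shared independent fair signs. The single bit $M=\prod_i\xi_{i,a_i}$ gives the unbiased estimator $M\prod_i\sum_\alpha\xi_{i,\alpha}Q(i,\alpha)$ of $\prod_iz_i$. A sample estimator can have a nonzero multiple of this product as its mean only if $\mathsf P[S=[n]]>0$.

If we ask only for the accuracy that the variance guarantees, a hard limit can be met. At any fixed confidence level it costs a constant factor.

**Theorem 6:** In the setting of Theorem 1, for every integer $k\ge1$ there is a scheme that never keeps more than $8kB/\ell_{rt}$ records. For every $T$ and $z$, it gives an estimate within $\sqrt{8\,\mathsf{Var}\,T(\mathcal I_z)}$ of $\mathsf E\,T(\mathcal I_z)$ with probability at least $1-e^{-k/8}$.

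### B. Very Short Keys

With heavy noise, no condition on the key length is needed.

**Theorem 7:** Let $r=1$ and $\ell\ge1$. The conclusions of Theorem 1 hold with $\eta=7/16$, and with (2) replaced by $\mathsf E|S|\le B\ln2$.

### C. Other Measures of Performance

Theorem 1 does not extend from bias and variance to arbitrary decision problems. The following example adapts a relation studied in [8], [14].

**Theorem 8:** Let $r=1$ and $B=576\cdot2^\ell$, and let $n$ be a multiple of $B$. Consider the task of producing $y\in\{\pm1\}^n$ with $\sum_iy_iz_i\ge4\sqrt n$. Some $B$-bit summary succeeds with probability at least $15/16$ on every instance. Every sampling scheme with $\mathsf E|S|\le\sqrt n/9$ succeeds with probability at most $2/9$ on some instance.

## VI. Related Work

The optimality results of Szegedy [19] and of Cohen, Duffield, Kaplan, Lund and Thorup [5] concern sampling schemes. So does the minimax theorem of Aronow and Lopatto [1] for population totals.

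Sampling has been compared with general summaries for particular problems. Pagh, Stöckel and Woodruff [16] treat set intersection. Liberty, Mitzenmacher, Thaler and Ullman [15] treat itemset frequencies. Hadar, Liu, Polyanskiy and Shayevitz [11] treat the estimation of a correlation. Theorem 5(i) is an information bound of the Cramér–Rao type, in the spirit of [11]. Theorem 1 differs from these results in covering all statistics with one sample.

The closest general results are the lifting theorems of communication complexity. Göös, Pitassi and Watson [10], and Chattopadhyay, Filmus, Koroth, Meir and Pitassi [4], convert randomized protocols into adaptive query algorithms. They allow interaction and need no noise. In our terms they require keys of $\Omega(\log n)$ bits, lose a constant factor, and preserve the output only approximately. Girish, Sinha, Tal and Wu [9] discuss the problem of shortening the keys.

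For one-way protocols with keys of constant length, Mande, Sanyal and Sherif [17] treat total Boolean functions, and deterministic protocols for partial ones. Kannan, Mossel, Sanyal and Yaroslavtsev [13] relate one-way protocols to linear sketches under the uniform distribution.

When the coordinates of $u$ are independent, Theorem 2 is, up to constants, a form of the known comparison between noisy channels and erasure channels. See Samorodnitsky [18] and Polyanskiy and Wu [20]. Ben-David and Blais [3] prove a corresponding result for nonadaptive noisy queries. Conditioning on a summary makes the coordinates arbitrarily dependent, and the new step here is the use of (4) to control that dependence.

Two smaller ideas are borrowed. The proof of Lemma 2 uses the purification idea behind Uhlmann's theorem [21]. The proof of Theorem 7 uses the area identity of coding theory [2].

## VII. Summary and Conclusions

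We asked whether a bit budget is better spent on something other than sampled records. Our setting has known sizes, arbitrary classifications, slight label noise, and keys longer than a constant depending on the noise level and label length. There, a sample matches any given summary in bias and variance for all statistics at once. The bound on its expected storage tends to the size of the summary as the keys lengthen. For unbiased usage estimates no noise is needed, and priority sampling is such a sample.

The general construction is an existence result. It uses conditional laws and multilinear extensions that may be costly to compute, and its constants are too large for typical IP keys. We have also not removed the noise from Theorem 1 for general statistics when $\ell$ is fixed and $B$ grows. That is the main question left open.

## VIII. Proofs of Theorems

PROOF OF LEMMA 1: For $\beta\ne0$ the mean is $\beta/4$ and the second moment is $e^{1/2}/2<1$. The case $\beta=0$ is immediate.

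We bound the square of the left side of (4). On $[-1,1]$, the derivative of $\sqrt{1-\beta^2/8}$ has square at most $1/56$. So the atom contributes at most $(\beta-\beta')^2/56$.

If $\beta\beta'\le0$, the continuous parts have disjoint supports. They contribute $(\beta^2+\beta'^2)/8\le(\beta-\beta')^2/8$.

If $\beta\beta'>0$, put $\theta=\ln(\beta/\beta')$. Two normal densities of variance $1/2$ whose means differ by $\theta$ have square roots with inner product $e^{-\theta^2/4}$. The continuous parts therefore contribute
$$\tfrac18\big[(\beta-\beta')^2+2\beta\beta'(1-e^{-\theta^2/4})\big]\le\tfrac18\big[(\beta-\beta')^2+\tfrac12\beta\beta'\theta^2\big]\le\tfrac3{16}(\beta-\beta')^2 .$$
The last step uses $(\beta-\beta')^2=4\beta\beta'\sinh^2(\theta/2)\ge\beta\beta'\theta^2$.

Since $3/16+1/56<1/4$, the total is at most $(\beta-\beta')^2/4$ in both cases.

For the right side, the two entries of $b_\beta-b_{\beta'}$ have absolute values summing to $|\beta-\beta'|$. By Cauchy–Schwarz,
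$$|\beta-\beta'|\le\big\|\sqrt{b_\beta}-\sqrt{b_{\beta'}}\big\|\,\big\|\sqrt{b_\beta}+\sqrt{b_{\beta'}}\big\|\le2\big\|\sqrt{b_\beta}-\sqrt{b_{\beta'}}\big\|.\qquad∎$$

PROOF OF THEOREM 2: For a nonzero vector $v=(v_+,v_-)\in[0,\infty)^2$, set
$$\beta(v)=(v_+^2-v_-^2)/\|v\|^2,\qquad Lv=\|v\|\sqrt{\lambda_{\beta(v)}},$$
and set $L0=0$. The map $L$ preserves norms. Since $v/\|v\|=\sqrt{b_{\beta(v)}}$, inequality (4) gives $\langle Lv,Lv'\rangle\ge\langle v,v'\rangle$. Hence
$$\|Lv-Lv'\|\le\|v-v'\|. \tag{6}$$
If $v_+=v_-$, then $Lv$ is supported at $0$.

For a nonnegative function on $\mathbb R^{j-1}\times\{\pm1\}^{d-j+1}$, let $L_j$ apply $L$ in coordinate $j$, separately for each value of the other coordinates. Integrating over those coordinates shows that $L_j$ also preserves norms and satisfies (6).

Put $g_0=\sqrt f$ and $g_j=L_jg_{j-1}$. Then $g_j^2$ is the density of a random vector $(\psi_1,\dots,\psi_j,u_{j+1},\dots,u_d)$. Step $j$ keeps the joint law of the other coordinates. Given them, it replaces a sign of conditional mean $\beta$ by a draw from $\Lambda_\beta$. Let $\psi$ have density $g_d^2$.

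(i) Let $w^{(j)}=(\psi_1,\dots,\psi_j,u_{j+1}e_{j+1},\dots,u_de_d)$, with $e$ independent of the construction. Write $P(w)=P_0+P_1w_j$, where $P_0$ and $P_1$ do not involve $w_j$. Condition on $\psi_{<j}$, $u_{>j}$ and $e_{>j}$, which fixes $P_0$, $P_1$ and $\beta$.

Entry $j$ of $w^{(j-1)}$ then has mean $\beta/4$ and second moment $1$. Entry $j$ of $w^{(j)}$ has mean $\beta/4$ and second moment at most $1$. So step $j$ does not increase $\mathsf E[P^2]$, which therefore stays finite, and it preserves $\mathsf EP$. Since $w^{(0)}=ue$ and $w^{(d)}=\psi$, this proves (i).

(ii) Apply the same maps to the nonnegative function $g_0'=E_J\sqrt f$. By induction on $j$, the function $g_j'$ does not depend on the coordinates $k\in J$ with $k>j$, and it vanishes unless $\psi_k=0$ for all $k\in J$ with $k\le j$. In particular $g_d'$ vanishes on $\{\psi_J\ne0\}$. Therefore
$$\mathsf P[\psi_J\neq0]\le\|g_d-g_d'\|^2\le\|g_0-g_0'\|^2=I_J(f).\qquad∎$$

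The next proofs use relative entropy, measured in nats. For a law $\pi$ on $K$ points, its relative entropy to the uniform law is $D(\pi)=\sum_\alpha\kappa(\alpha)$, where
$$\kappa(\alpha)=\pi(\alpha)\ln(K\pi(\alpha))-\pi(\alpha)+1/K\ \ge\ \big(\sqrt{\pi(\alpha)}-K^{-1/2}\big)^2. \tag{7}$$
This inequality follows from $w\ln w-w+1\ge0$ at $w=\sqrt{K\pi(\alpha)}$. For a threshold $\tau\ge1/K$, put $A=\ln(K\tau)-1$. Then
$$(\pi(\alpha)-1/K)^2\le4\tau\kappa(\alpha)\ \text{ if }\pi(\alpha)\le\tau,\qquad A\,\pi(\alpha)\le\kappa(\alpha)\ \text{ if }\pi(\alpha)>\tau. \tag{8}$$

We also use the logarithmic Sobolev inequality for the uniform law on $N$ points [6, Theorem A.1]. It states that $\operatorname{Ent}(g^2)\le c_N\mathsf{Var}(g)$, where $c_2=2$ and $c_N=N\ln(N-1)/(N-2)$ for $N>2$. Since $c_N\le\ln N+2$, the choice $g=\sqrt{N\nu}$ gives
$$D(\nu)\le(\ln N+2)\,\Delta(\nu). \tag{9}$$

PROOF OF THEOREM 3: Let $N=2^s$ and $\tau=1/(2N\ell^3)$. By (1),
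$$A-4-s\ln2\ \ge\ \ell_s\ln2>0. \tag{10}$$
In particular $4<A<\ell$ and $\tau>1/K$.

(i) *One key.* Let $\pi$ be a fixed law on $\mathcal K$, and let $h\pi$ be its image under a random balanced map. We claim that
$$\mathsf E\,\Delta(h\pi)\le D(\pi)/(A-2). \tag{11}$$
Call $\alpha$ heavy if $\pi(\alpha)>\tau$. Let $p$ be the mass of the heavy keys and $q=1-p$. By (8), $p\le D(\pi)/A$. Let $\pi_0$ be $\pi$ with its heavy entries set to zero, and put $Y=N\|h\pi_0-q/N\|^2$.

Let $\gamma$ be the squared distance from $\sqrt{h\pi_0}$ to the constants. Since $h\pi\ge h\pi_0$, we have $\Delta(h\pi)\le p+\gamma$. Comparison with the constants $0$ and $\sqrt{q/N}$ gives $\gamma\le q$ and $q\gamma\le Y$.

If $q\ge1/2$, then $\gamma\le2Y$. Otherwise $p>1/2$, and $\gamma\le\sqrt Y\le1/(2\ell)+\ell Y/2$. As $\ell>4$, both cases yield
$$\Delta(h\pi)\le(1+1/\ell)\,p+\ell Y/2. \tag{12}$$

The vector $v=\pi_0-q/K$ sums to zero, and $hv=h\pi_0-q/N$. Any two distinct keys collide under $h$ with the same probability $c$, so $\mathsf E\|hv\|^2=(1-c)\|v\|^2$. Subtracting the mean minimizes the norm, so
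$$\|v\|^2\le\|\pi_0-1/K\|^2\le4\tau D(\pi).$$
The last inequality holds term by term. For light keys it is (8). For heavy keys $\kappa(\alpha)\ge\tau$, so $K^{-2}\le4\tau\kappa(\alpha)$.

Thus $\mathsf EY\le2D(\pi)/\ell^3$, and (12) gives
$$\mathsf E\,\Delta(h\pi)\le\Big(\frac{1+1/\ell}A+\frac1{\ell^2}\Big)D(\pi)\le\frac{A+2}{A^2}D(\pi)\le\frac{D(\pi)}{A-2}.$$

(ii) *All keys.* Let $\Phi=\mathsf E\sum_iI_i(f)$. Let $\pi_i$ be the law of $a_i$ given $(M,R,h_{-i},u_{-i})$. The map $h_i$ is independent of these variables and $a_i$ jointly. Hence the law of $u_i$ given $(M,R,h,u_{-i})$ is $h_i\pi_i$, with $h_i$ independent of $\pi_i$. By (5) and (11),
$$(A-2)\,\Phi\le\sum_i\mathsf ED(\pi_i).$$
The chain rule for entropy gives
$$\mathsf ED(\pi_i)=\mathsf ED(h_i\pi_i)+(\ell-s)\ln2-H(a_i\mid M,R,h,u).$$
The pair $(M,u)$ has $B+ns$ bits, and $a$ is independent of $(R,h)$. So
$$\sum_iH(a_i\mid M,R,h,u)\ge H(a\mid M,R,h,u)\ge(n\ell-ns-B)\ln2 .$$
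Together with (9), these give $(A-2)\Phi\le(s\ln2+2)\Phi+B\ln2$. Now apply (10). ∎

**Lemma 2:** Let $\Gamma=\{\pm1\}^s$, and let $u\in\Gamma^n$ have law $f$. Let $\mu,\mu'$ be laws on $\Gamma$, and put $\delta=\|\sqrt\mu-\sqrt{\mu'}\|$. Let $e\sim\mu^{\otimes n}$ and $e'\sim\mu'^{\otimes n}$ be independent of $u$. Then the laws $F$ of $ue$ and $F'$ of $ue'$ have total variation distance at most $2\delta\,(\sum_iI_i(f))^{1/2}$.

PROOF OF LEMMA 2: Let $O$ be the rotation of $\mathbb R^\Gamma$ that takes $\sqrt\mu$ to $\sqrt{\mu'}$ and fixes the orthogonal complement of their span. Then $\|O-\mathrm{Id}\|=\delta$. Define linear isometries $U,U':\mathbb R^\Gamma\to\mathbb R^{\Gamma\times\Gamma}$ by
$$(Ug)(y,\cdot)=O\big[\sqrt{\mu(\cdot)}\,g(y\,\cdot)\big],\qquad (U'g)(y,\cdot)=\sqrt{\mu'(\cdot)}\,g(y\,\cdot).$$
They agree on constant functions. By the triangle inequality, $\|U-U'\|\le2\delta$.

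Both maps commute with translations of $y$. So $U'^{\mathsf T}U$ is diagonal in the basis of normalized characters $\chi$ of $\Gamma$, with eigenvalues
$$c_\chi=1-\tfrac12\|(U-U')\chi\|^2 .$$
These lie in $[-1,1]$ and satisfy $1-c_\chi\le2\delta^2$. The constant character has eigenvalue $1$.

Expand $g=\sqrt f$ in product characters. The squared coefficients of those that are nonconstant in block $i$ sum to $I_i(f)$. Using $1-\prod_ic_{\chi_i}\le\sum_i(1-c_{\chi_i})$, we obtain
$$\langle U^{\otimes n}g,\,U'^{\otimes n}g\rangle\ge1-2\delta^2\sum_iI_i(f).$$
For fixed $y$, the vectors $(U^{\otimes n}g)(y,\cdot)$ and $(U'^{\otimes n}g)(y,\cdot)$ have norms $\sqrt{F(y)}$ and $\sqrt{F'(y)}$. By Cauchy–Schwarz, the left side is at most $\langle\sqrt F,\sqrt{F'}\rangle$. Hence $\|\sqrt F-\sqrt{F'}\|^2\le4\delta^2\sum_iI_i(f)$. The total variation distance is at most $\|\sqrt F-\sqrt{F'}\|$. ∎

PROOF OF THEOREM 4: Let $\mu$ be the law of the $rt$ noise signs of one flow in $\mathcal I_z$. Let $\mu'$ be $\mu$ conditioned on all $r$ majorities being $+1$. The excluded event has probability $\theta\le re^{-t/32}\le\varepsilon^2/(8B)$. Thus $\delta^2=2-2\sqrt{1-\theta}\le2\theta$.

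Define $\mathcal I_z'$ like $\mathcal I_z$, with $\mu'$ in place of $\mu$. It is independent of $R$, and its labeling is exactly $z$.

Apply Lemma 2 conditionally on $(M,R,h)$, and then Jensen's inequality and Theorem 3. The laws of $(M,R,Q)$ under $\mathcal I_z$ and $\mathcal I'_z$ are within total variation distance $\sqrt{8\theta B/\ell_{rt}}\le\varepsilon$. Since $(T-\phi(z))^2\in[0,1]$, (3) gives
$$\mathsf E(T^*(z)-\phi(z))^2\le\mathsf E(T(\mathcal I_z)-\phi(z))^2\le\varepsilon+\mathsf E(T(\mathcal I_z')-\phi(z))^2 .$$
The last expectation is an average over instances with labeling $z$. ∎

PROOF OF THEOREM 5: Part (ii) follows from the two quoted facts, since $X(z)=\frac12(X+\sum_iz_ix_i)$ and $V_{\lceil m\rceil}\le V_m$.

For (i), choose independently uniform keys $a$, uniform balanced maps $h_i:\mathcal K\to\{\pm1\}$, and fair signs $y_i$. Set $Q(i,\alpha)=y_ih_i(\alpha)$. The labeling $z$ is then uniform.

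The variable $C=2T-X$ is unbiased for $\sum_ix_iz_i$ on each instance, so $\mathsf E[Cz_i]=x_i$. Put
$$\zeta_i=\mathsf E[z_i\mid M,R,h,y]=y_i\,\mathsf E[h_i(a_i)\mid M,R,h],\qquad p_i=\mathsf E\zeta_i^2\le1 .$$
The signs $y_i$ make the $\zeta_i$ orthogonal. Since $C$ is a function of $(M,R,h,y)$, we have $\mathsf E[C\zeta_i]=x_i$, and in particular $p_i>0$. Bessel's inequality gives $\mathsf EC^2\ge\sum_ix_i^2/p_i$. So the variance of $T$, averaged over instances, is at least $\frac14\sum_ix_i^2(1/p_i-1)$.

It remains to show that $\sum_ip_i\le m$. Let $\pi_i$ be the law of $a_i$ given $(M,R)$. The values of $h_i$ at two distinct keys have correlation $-1/(K-1)$, so
$$p_i=\frac K{K-1}\,\mathsf E\|\pi_i-1/K\|^2 .$$
Use (8) with $\tau=1/(4\ell)$, for which $A=(\ell-\log_2\ell-2)\ln2-1\in(0,\ell)$. Heavy keys satisfy $(\pi_i(\alpha)-1/K)^2\le\pi_i(\alpha)$. Hence $\|\pi_i-1/K\|^2\le D(\pi_i)/A$.

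Subadditivity of entropy gives $\sum_i\mathsf ED(\pi_i)\le B\ln2$. Finally,
$$A(1-1/K)\ge A-\tfrac12\ln2\ge(\ell-\log_2\ell-4)\ln2 ,$$
so $\sum_ip_i\le m$. ∎

PROOF OF THEOREM 6: Draw $k$ independent copies of the scheme of Theorem 1. Discard any copy with more than $8B/\ell_{rt}$ records, and let it report $0$. Output the median of the $k$ reports.

By Markov's inequality, a copy is discarded with probability at most $1/8$. By Chebyshev's inequality and (3), its value of $T^*$ misses the stated interval with probability at most $1/8$. By Hoeffding's inequality, the probability that at least half of the copies suffer either event is at most $e^{-k/8}$. ∎

PROOF OF THEOREM 7: Let $\sigma(\alpha)\in\{\pm1\}$ be the first bit of $\alpha$. Take $a$ uniform and $u_i=\sigma(a_i)$. Let $E_p$ be an independent random subset of $[n]$ containing each index independently with probability $p$, and put $E=E_{1/2}$.

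For $i\in E$ set $y_i=z_iu_ie_i$, with $e$ as in Theorem 2. For $i\notin E$ let $y_i$ be an independent fair sign. Let $\mathcal I_z$ have keys $a$ and classification $Q(i,\alpha)=y_i\sigma(\alpha)$. Its labels differ from $z$ independently with probability $7/16$.

Construct $\psi$, $S$ and $T^*$ as in the proof of Theorem 1, now conditioning on $(M,R,E,y_{[n]\setminus E})$ and applying Theorem 2 to $u_E$. This gives (3).

For the size bound, put
$$k_i(p)=\ln2-H\big(u_i\mid M,R,\,E_p\setminus\{i\},\,u_{E_p\setminus\{i\}}\big).$$
By (7), $\Delta\le D$. Hence $\mathsf P[i\in S]\le\frac12k_i(\frac12)$. Each $k_i$ is nonnegative and nondecreasing, so $\frac12k_i(\frac12)\le\int_0^1k_i(p)\,dp$. Order the indices by independent uniform times in $[0,1]$ and apply the chain rule. This gives
$$\sum_i\int_0^1k_i(p)\,dp=n\ln2-H(u\mid M,R)\le B\ln2.\qquad∎$$

PROOF OF THEOREM 8: Split the flows into $B$ groups of size $k=n/B$. Let $\xi_{i,\alpha}$ be shared independent fair signs, and break all ties with independent fair coins. For each group $G$, store $M_G=\operatorname{sgn}\sum_{i\in G}\xi_{i,a_i}$. For $i\in G$, output
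$$y_i=M_G\,\operatorname{sgn}\sum_\alpha\xi_{i,\alpha}Q(i,\alpha).$$

Let $c_j$ be the correlation between one of $j$ independent fair signs and the sign of their sum $\Sigma$. Since $\mathsf E\Sigma^4\le3j^2$, Hölder's inequality gives $c_j=\mathsf E|\Sigma|/j\ge(3j)^{-1/2}$.

Given the randomness belonging to flow $i$, the bit $M_G$ has mean $c_k\xi_{i,a_i}$. Therefore $\mathsf E[y_iz_i]=c_kc_K$, and
$$\mathsf E\sum_iy_iz_i\ge\tfrac13\sqrt{nB/K}=8\sqrt n .$$
The groups contribute independently. Each contribution is, up to sign, a sum of $k$ independent fair signs, so it has second moment $k$. The total variance is thus at most $n$, and Chebyshev's inequality gives the first claim.

For the second claim, take uniform keys and $Q(i,\alpha)=\sigma(\alpha)$, the first bit of $\alpha$. Given the sample, the unsampled labels are independent fair signs. Success requires $|S|>\sqrt n$ or $\sum_{i\notin S}y_iz_i\ge3\sqrt n$. By the inequalities of Markov and Chebyshev, each event has probability at most $1/9$. ∎
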